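# The Worst Case of a Trust Region Method for the Surrogate Dual

Claude

*Autonomous unpublished manuscript*

**Abstract**

Boland, Eberhard and Tsoukalas solve the surrogate dual of a mixed integer program by a cutting plane method whose trust region is halved or doubled according to the classical ratio test. Let $N(m,\mu)$ be the worst-case number of exactly solved subproblems that this method needs to classify one fixed value as a lower or an upper bound, when $m$ constraints are dualized and the classification has relative margin at least $\mu$. We prove that $\log\log N(m,\mu)=2^{\Theta(m)}\log(1/\mu)$ for large $m$ and $\mu\le 2^{-Cm}$, with $C$ an absolute constant. Six constraints already force $\exp(\Omega(\mu^{-1/2}))$ subproblems, although $(1+2/\mu)^m$ suffice when the trust region is removed. The lower bound holds on very large 0–1 programs, in runs where no cut is discarded and no tie occurs. We also give a five-variable mixed integer program on which the variant that lowers the value after each accepted step never terminates in exact arithmetic.

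## 1 Introduction

We are concerned with bounds for the mixed integer program

$$\min\{cx \mid Ax\ge b,\ x\in X\}, \tag{MIP}$$

in which $A$ has $m$ rows and $X$ carries the remaining constraints, integrality included. Inner products are written by juxtaposition, $e$ is the all-ones vector, and $v(\cdot)$ is the value of a problem. With $S:=\{u\in\mathbb R^m\mid u\ge0,\ eu=1\}$, the *surrogate dual* has value

$$v(SD):=\sup_{u\in S}\ \min\{cx\mid u(Ax-b)\ge0,\ x\in X\}.$$

Put $X(\alpha):=\{x\in X\mid cx\le\alpha\}$, which we assume to be nonempty and compact, and define

$$V_\alpha(u):=\max\{u(Ax-b)\mid x\in X(\alpha)\}, \qquad (P(\alpha,u))$$

$$v(D(\alpha)):=\min\{V_\alpha(u)\mid u\in S\}. \qquad (D(\alpha))$$

Then $v(SD)\le\alpha$ exactly when $v(D(\alpha))\ge0$. A value $\alpha$ is *resolved* once this sign is known. Sarin et al. [12] and Kim and Kim [6] resolve values by subgradient steps, and Li and Sun [7] use Kelley's cutting plane method [5]. The algorithm SDTR of Boland, Eberhard and Tsoukalas [3] confines Kelley's method to a box, whose radius follows the ratio test of smooth optimization. It performs well in their experiments, and their analysis gives no rate. We ask what rate could be proved.

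For smooth functions, complexity bounds for such radius rules rest on a positive floor for the radius; see [11] for a recent treatment. Nonsmooth trust region methods usually protect the radius by other means. Linderoth and Wright [8] reduce it only after a marked increase of the objective, while [1, 10] use a second ratio test. The last two papers also contain examples of failure, for the classical Cauchy step and for cut aggregation respectively. The closest lower bound that we know is the classical example for Kelley's method, attributed to Nemirovski, which is singly exponential in the dimension [9, Section 3.3.2]. Proximal bundle methods have rates polynomial in the accuracy [4].

We show that SDTR behaves very differently. Even when every cut is kept, its worst case is exponential in a power of the inverse margin, and that power is itself exponential in $m$. At margins $2^{-\Theta(m)}$ in the range of our theorem, the worst case is thus triply exponential in $m$, against $2^{O(m^2)}$ for Kelley's method. The lower bound leads the iterates along a spiral on which old cuts expire before they could be reused. The upper bound comes from showing that a path through a uniformly monotone set has superlinear length.

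Section 2 specifies the method and states the main result. Sections 3 and 4 prove the lower and upper bounds. Section 5 shows that interleaving the searches over $\alpha$ and $u$ can destroy convergence. Numbered statements of [3] refer to its preprint.

## 2 Resolving a Value in the Multiplier Space

Fix $\alpha$ and write $V:=V_\alpha$. A finite bundle $Y\subseteq X(\alpha)$ gives the model $\underline V(u):=\max_{x\in Y}u(Ax-b)\le V(u)$. Below is SDTR with $\alpha$ held fixed until it is resolved, as in the variant SDTRB of [3]. We use the radius parameters and the form of the stopping test implemented there, and any $\xi\in(0,1/4)$. All computations are exact.

**Algorithm SDTR($\alpha$)**

**Step 0.** Choose a centre $u\in S$, set $\Delta:=1$, and let $Y$ consist of a solution of $P(\alpha,u)$.

**Step 1.** If $V(u)<0$ or $\min_S\underline V\ge0$, stop: $\alpha$ is resolved.

**Step 2.** Let $y$ minimize $\underline V$ over $\{y\in S\mid\|y-u\|_\infty\le\Delta\}$. Let $x$ solve $P(\alpha,y)$, and put
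$$\rho:=\max\left\{\frac{V(u)-V(y)}{V(u)-\underline V(y)},\,0\right\}.$$

**Step 3.** If $\rho\ge3/4$ and $\|y-u\|_\infty=\Delta$, double $\Delta$. If $\rho\le1/4$, halve $\Delta$. If $\rho\ge\xi$, set $u:=y$. Add $x$ to $Y$ and go to Step 1.

An execution of Step 2 is a *trial*. It is *accepted* if $\rho\ge\xi$ and *rejected* otherwise. The test in [3] for a feasible point in $Y$ is subsumed by Step 1. The method in [3] also solves $P(\alpha,u)$ again at each new centre. This is immaterial, since that solution is unique in Section 3 and extra valid cuts do not affect Section 4.

**Definition 1** *The* margin *of $\alpha$ is*
$$|v(D(\alpha))|\Big/\max_{x\in X(\alpha)}\|Ax-b\|_\infty .$$
*We denote by $N(m,\mu)$ the supremum of the number of trials over all runs of SDTR($\alpha$) with $m$ dualized constraints and margin at least $\mu$.*

For comparison, scale the data so that the denominator is one and consider Kelley's method, which minimizes $\underline V$ over all of $S$. Until $\alpha$ is resolved, each trial point has $V(y)-\underline V(y)\ge\mu$. The residuals $Ax-b$ found are therefore $\mu$-separated in $[-1,1]^m$, and there are at most $(1+2/\mu)^m$ trials.

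Theorems 1 and 2 below give an absolute constant $C$ such that, for $m\ge6$ and $0<\mu\le2^{-Cm}$,

$$\frac14\left(\frac32\right)^{\lfloor m/2\rfloor-3}\ \le\ \frac{\log\log N(m,\mu)}{\log(1/\mu)}\ \le\ Cm4^m .$$

Constants implied by $O(\cdot)$ are absolute. Auxiliary symbols are local to each section.

## 3 On the Collapse of the Trust Region

We prescribe a long run and then build a function that produces it. Very flat *guide cuts* determine the trial points, and steep *blocking cuts* cause the rejections. The rejections are placed along the spiral of the next lemma. Its use of circles on many scales is in the spirit of Assouad's embeddings [2], and cuts that remove only a small cap are the basis of the example in [9].

For $\zeta=(\zeta^1,\dots,\zeta^r)\in(\mathbb R^2)^r$ put $\|\zeta\|:=\sum_l|\zeta^l|$, where $|\cdot|$ is the Euclidean norm.

**Lemma 1** *Let $r\ge1$ and $Q\ge4$. There are an integer $L\ge Q^{(3/2)^{r-1}/2}$, powers of two $1=a_0\ge a_1\ge\cdots$, and vectors $\zeta_k,\nu_k\in(\mathbb R^2)^r$ with $\zeta_0=0$, such that:*

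1. *$a_k\ge a_{k-1}/8$, $\ \sum_k a_k\le2$, and $\|\zeta_k-\zeta_{k-1}\|\le16ra_{k-1}$;*
2. *$\nu_k\zeta\le\|\zeta\|$ for all $\zeta$, with equality for $\zeta=\zeta_k$;*
3. *if $1\le j<k$, then either $a_k\le2^{-L}a_j$, or both $\nu_j\zeta_k\le\|\zeta_k\|-a_k/Q$ and $\nu_k\zeta_j<\|\zeta_j\|$.*

**Proof.** See the Appendix. ■

Let $m\ge6$, and put $d:=m-2$, $r:=\lfloor m/2\rfloor-2$ and $q:=2d+4$. Note that $2r+2\le d$. Apply Lemma 1 with an integer $Q\ge64q^2$, so that $L\ge\sqrt Q\ge8q$, and set

$$K:=2^{\lfloor L/2\rfloor},\qquad \eta:=2^{-q}/Q,\qquad s:=2^{-3d-5},\qquad s_k:=2^dsa_k .$$

Write points of $S$ as $u=(1-t,w_0,\dots,w_d)$, where $t=\sum_iw_i$. We call $t$ the *level* of $u$.

### 3.1 The Prescribed Run

The run starts at the unit vector $e_1$, where $t=0$. The level of each trial point will be that of the centre plus the radius. Every acceptance will double the radius and every rejection will halve it.

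* **Opening.** There are rejected trials with radii $2^is$, for $i=3d+5,\dots,1$. They are followed by $d$ accepted trials, at the levels $(2^i-1)s$, $i=1,\dots,d$. Call the last of these levels $T_0$. The radius is now $s_0$.
* **Round $k$, for $k=1,\dots,K$.** There are $2d+1$ accepted trials, at the levels
$$t_{k,j}:=T_{k-1}+(2^{j+d+1}-1)s_{k-1},\qquad j=-d,\dots,d.$$
Put $T_k:=t_{k,d}$. They are followed by rejected trials with radii $2^is_k$, for $i=q_k,\dots,1$. Here $2^{q_k}s_k=2^{2d+1}s_{k-1}$, so $q_k\le q$. The radius is now $s_k$.

After the opening rejections, all levels are at most $(1+2^{2d+2}+2^{2d+1})s_0\le1/4$. Let $t^{(n)}$ be the level of the $n$th accepted trial, with $t^{(0)}:=0$.

The guide cuts depend on numbers $\delta_{k,i}$ with $|\delta_{k,i}|\le s_{k-1}$, to be chosen in Section 3.2. Put $\phi_{k,0}(t):=(t-t_{k,0})_+$. For $1\le i\le d$, let $\phi_{k,i}$ be the continuous function that vanishes up to $t_{k,-i}$, is affine on $[t_{k,-i},t_{k,i}]$, and equals $t-t_{k,0}+\delta_{k,i}$ afterwards. We have

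$$t_{k,0}-t_{k,-i}=2^{d+1}(1-2^{-i})s_{k-1},\qquad t_{k,i}-t_{k,0}=2^{d+1}(2^i-1)s_{k-1}. \tag{1}$$

So the middle slope of $\phi_{k,i}$ lies in $(1/2,1)$, and $\phi_{k,i}$ is convex. Define

$$p_0:=0,\qquad p_i:=p_{i-1}+2^{i-1}s/i,\qquad \psi_i(t):=-p_i+s\sum_{k=1}^K\phi_{k,i}(t).$$

The guide cuts are the affine pieces of the convex functions $\psi_i(t)-w_i$, for $0\le i\le d$. Number them as follows. For $n\le d$ put $f_n:=-p_n-w_n$. For $n>d$, exactly one $\psi_i$ has a kink at $t^{(n)}$, and $f_n$ is the piece that starts there. Let $F_n:=\max\{f_0,\dots,f_n\}$.

**Lemma 2** *For $t^{(n)}\le t\le1$, the function $F_n$ has a unique minimizer $\Gamma_n(t)$ among the points of $S$ at level $t$. The map $\Gamma_n$ is affine. For $n\ge1$ we have $\Gamma_n(t^{(n)})=\Gamma_{n-1}(t^{(n)})$, and along $\Gamma_n$ each $w_i$ has slope in $[0,1/2]$.*

**Proof.** For $n\le d$, define $\Gamma_n(t)$ by $w_i=w_0-p_i$ for $i\le n$ and $w_i=0$ for $i>n$. The first $n+1$ of these coordinates have slope $1/(n+1)$, and $w_n$ vanishes at $t=\sum_{i\le n}(p_n-p_i)=t^{(n)}$.

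For $n>d$, define $\Gamma_n(t)$ by equating the latest pieces, among $f_0,\dots,f_n$, of the $d+1$ functions $\psi_i(t)-w_i$. Continuity of the $\psi_i$ shows that $\Gamma_n$ joins $\Gamma_{n-1}$. The slopes of the $\psi_i$ at any level differ by at most $s$, so each $w_i$ has slope within $s$ of $1/(d+1)$. In particular $w\ge0$.

In both cases, any other point at level $t$ has a smaller $w_i$ for some $i$ with an active piece, and hence a larger value of $F_n$. ■

The *prescribed point* of a trial at level $t$, made after exactly $n$ acceptances, is $\Gamma_n(t)$. Write $y_{0,i}$ for the rejected point of radius $2^is$ in the opening, and $y_{k,i}$ for that of radius $2^is_k$ in round $k$.

### 3.2 The Blocking Cuts

With $\Lambda:=8d/s_0$, introduce the affine functions $z_i:=(w_i-w_0+p_i)/s$ and

$$\zeta:=\Lambda(z_1,\dots,z_{2r}),\qquad \sigma:=\eta+\Lambda z_{2r+1},\qquad \omega:=4^d\Lambda z_d-\eta(t-T_0)/s_0 .$$

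At the accepted point of level $T_0$ we have $z=0$. During round $k$, the coordinate $z_i$ changes by $\phi_{k,i}(t)-\phi_{k,0}(t)$, whose final value is $\delta_{k,i}$. Choose the $\delta_{k,i}$ so that the accepted point of level $T_k$ has

$$\zeta=\zeta_k,\qquad\sigma=\eta a_k,\qquad\omega=\|\zeta_k\|,$$

and put $\delta_{k,i}:=0$ for an unused coordinate. The required change in each $\Lambda z_i$ has modulus at most $(16r+\eta2^{2d+1})a_{k-1}\le8da_{k-1}=\Lambda s_{k-1}$. Thus $|\delta_{k,i}|\le s_{k-1}$, as assumed.

The vector $z$ is constant over the rejections of a round. Hence, for $k\ge1$,

$$\zeta=\zeta_k,\qquad \sigma=\eta a_k,\qquad \|\zeta\|-\omega=2^i\sigma\qquad\text{at }y_{k,i}. \tag{2}$$

Let $\mathcal A$ consist of the start, all prescribed accepted points, and the vertex $e_m$, at which $w_d=1$.

**Lemma 3** *On $\mathcal A$ we have $\sigma\ge0$ and $\|\zeta\|-\omega\le\sigma$.*

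**Proof.** At the start and at the accepted points of the opening, $z_i=(p_i-w_0)_+/s$. So $0\le z_i\le z_d$, and since $t\le T_0$ we get $\sigma\ge\eta$ and $\|\zeta\|\le2r\Lambda z_d\le\omega$. The same inequalities hold at $e_m$, where $0\le z_i\le z_d$ and $z_d\ge1$.

In round $k$ we have $\|\zeta\|-\omega=\sigma=\eta a_{k-1}$ at level $t_{k,-d}$. At level $t_{k,d}$ we have $\|\zeta\|=\omega$ and $\sigma=\eta a_k$. It remains to treat $t_{k,j}$ with $|j|<d$.

By (1), $\phi_{k,i}-\phi_{k,0}$ rises with slope above $1/2$ to a peak at $t_{k,0}$, of height between $2^{d-1}s_{k-1}$ and $2^{d+1}s_{k-1}$. It then falls linearly to $\delta_{k,i}$. In particular $\sigma\ge\eta a_k$ throughout.

For $i=d$ this difference is at least $s_{k-1}$ at $t_{k,1-d}$. The same holds at $t_{k,d-1}$, which lies in the first half of the descent, and hence at all levels in between. Comparing with level $T_{k-1}$ gives

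$$\|\zeta\|-\omega\le(2r\,2^{d+1}+1-4^d)\Lambda s_{k-1}\le0. \qquad\blacksquare$$

**Lemma 4** *To each prescribed rejected point $y$, with radius $\Delta$, one can assign an affine function $\ell_y$ of modulus at most $2^{O(m)}$ on $S$, so that:*

1. *$\ell_y(y)>\eta\Delta$;*
2. *$\ell_y<0$ on $\mathcal A$ and at all later rejected points;*
3. *$\ell_y(y')<\ell_{y'}(y')$ at all earlier rejected points $y'$.*

**Proof.** For $i\ge1$ let $\chi_i(x):=4^i(x-3\cdot2^{i-2})$. Then $\chi_i(2^i)=8^i/4>\chi_{i'}(2^i)$ for $i'\ne i$. Also $\chi_i(x)<0$ whenever $x\le\max\{2^{i-1},5/4\}$.

We treat the rounds first. Put

$$h_{k,i}:=4^i(\nu_k\zeta-\omega-3\cdot2^{i-2}\sigma),\qquad H_{k,i}:=8^i\eta a_k/4,\qquad\lambda:=2^{3q-L}\le1 .$$

By (2),

$$h_{j,i'}(y_{k,i})=\eta a_k\chi_{i'}(2^i)-4^{i'}\big(\|\zeta_k\|-\nu_j\zeta_k\big)\le H_{k,i}, \tag{3}$$

with equality if $(j,i')=(k,i)$. Assign to $y_{k,i}$ the function

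$$\ell_{k,i}:=H_{k,i}^{\lambda}\big((1+\lambda)h_{k,i}-\lambda H_{k,i}\big).$$

This is the tangent of $x\mapsto x^{1+\lambda}$ at $H_{k,i}$, composed with $h_{k,i}$. There is an $M=2^{O(m)}$, with $M\ge1$ and independent of $Q$, such that all $|\ell_{k,i}|<M$ on $S$.

*Part 1.* We have $\log_2(1/H_{k,i})\le q+\log_2Q+3K\le4K\le1/\lambda$. Therefore
$$\ell_{k,i}(y_{k,i})=H_{k,i}^{1+\lambda}\ge H_{k,i}/2>\eta2^is_k.$$

*Part 2.* By Lemma 3, $h_{j,i'}\le0$ on $\mathcal A$, so $\ell_{j,i'}<0$ there. Now let $y_{k,i}$ come after $y_{j,i'}$. There are three cases.

* If $j=k$, then $i<i'$ and (3) is negative.
* If $j<k$ and $\|\zeta_k\|-\nu_j\zeta_k\ge a_k/Q$, then (3) is negative because $2^i\eta\le1/Q$.
* Otherwise $a_k\le2^{-L}a_j$ by Lemma 1, and (3) is at most $H_{k,i}\le\lambda H_{j,i'}/8$.

In each case $\ell_{j,i'}(y_{k,i})<0$.

*Part 3.* By (3) and strict convexity of $x^{1+\lambda}$ we have $\ell_{j,i'}(y_{k,i})\le H_{k,i}^{1+\lambda}$. Equality requires $i'=i$, $\nu_j\zeta_k=\|\zeta_k\|$ and $a_j=a_k$. By Lemma 1 this forces $j=k$.

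Finally, assign to $y_{0,i}$ the function $\ell_{0,i}:=Ms\,\chi_i((w_0-w_1)/s)$. The argument $(w_0-w_1)/s$ is at most $1$ at the start, at the accepted points of the opening, and at $e_m$. In the rounds it equals $1-z_1\le5/4$, because $|z_1|\le t$ there. At $y_{0,i'}$ it equals $2^{i'}$. The properties of $\chi_i$ now give parts 2 and 3 for $\ell_{0,i}$.

Moreover $y_{0,i}=(1-t)e_1+te_2$ with $t=2^is$, and $\ell_{0,i}(y_{0,i})\ge Mt$. This gives part 1. It also completes part 3 for the cuts of the rounds, which are negative at $e_1$ and so are less than $Mt$ at $y_{0,i}$. ■

### 3.3 The Integer Program

**Theorem 1** *There is an absolute constant $C_1$ such that, for $m\ge6$ and $0<\mu\le2^{-C_1m}$,*

$$N(m,\mu)\ge\exp\left(\big(2^{-C_1m}/\mu\big)^{E}\right),\qquad E:=\tfrac12\,(3/2)^{\lfloor m/2\rfloor-3}.$$

*This many trials occur on a rational 0–1 program, started from its normalized dual LP solution. In all of these trials both the model problem and $P(\alpha,y)$ have a unique solution.*

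**Proof.** We first remove the ties between guide cuts. For a small rational $\theta>0$, replace $p_i$ by $p_i-\theta$ for $i\ge1$, and $\phi_{k,i}(t)$ by $\phi_{k,i}(t+\theta)$, in the definition of $\psi_i$. Also replace the $\delta_{k,i}$ and the $\ell_y$ by close rational approximations.

Lemma 2 now holds with $t^{(n)}-\theta$ in place of $t^{(n)}$ for $n\ge1$. We keep the levels of the trials unchanged. The prescribed points move arbitrarily little, so the finitely many strict inequalities of Lemma 4 persist.

Consider the $n$th accepted point $\Gamma_{n-1}(t^{(n)})$. Along $\Gamma_{n-1}$, the cut $f_n$ overtakes $F_{n-1}$ at level $t^{(n)}-\theta$, so it is strictly larger at this point. A later cut $f_{n'}$ with $n'\le d$ is smaller than $f_n$, because $p_{n'}>p_n$ and $w_{n'}=w_n=0$. Any other later cut is strictly below an earlier piece of the same function $\psi_i(t)-w_i$. Hence $f_n$ is the unique largest guide cut at this point. Likewise $f_0$ is the unique largest at the start.

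For a small rational $\kappa>0$ define

$$V(u):=\eta\left(\tfrac12-t\right)+\max\left\{\max_n\kappa f_n(u),\ \max_y\ell_y(u)\right\}. \tag{4}$$

We show by induction that the method follows the prescribed run on $V$. Only finitely many upper bounds on $\kappa$ are needed.

Suppose that $n$ trials have been accepted, and that the bundle consists of the pieces of (4) given by $f_0,\dots,f_n$ and by the earlier rejections. The model is then at least $\eta(1/2-t)+\kappa F_n$. The minimum of $F_n$ at level $t$ is a continuous piecewise affine function of $t$. So for small $\kappa$ this lower estimate has the unique minimizer $y=\Gamma_n(t^{(n)}+\Delta)$ on $\{u\in S\mid t\le t^{(n)}+\Delta\}$, a set that contains the trust region.

The point $y$ is at distance exactly $\Delta$ from the centre. This is immediate for $n=0$. For $n\ge1$ it follows from the slope bound in Lemma 2, as $\theta$ is small. The blocking cuts in the bundle are negative at $y$, so for small $\kappa$ the lower estimate equals the model at $y$. Thus $y$ is the unique solution of the model problem.

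* If $y$ is to be accepted, all blocking cuts are negative there, and the only active piece is that of $f_{n+1}$. The actual and predicted decreases both tend to $\eta\Delta$ as $\kappa\to0$. So the trial is accepted and the radius doubles.
* If $y$ is to be rejected, the only active piece is that of $\ell_y$. The difference $V(y)-V(u)$ tends to $\ell_y(y)-\eta\Delta>0$. So $\rho=0$ and the radius is halved.

Step 1 does not stop this run. Indeed $V>0$ at the centres, where $t\le1/4$, while $\min_S\underline V\le V(e_m)\le-\eta/4$.

It remains to realize $V$. On $S$, each piece of (4) has the form $ug$, where the entries of $g$ are its values at the vertices. They are bounded in modulus by an integer $G=2^{O(m)}$. Let the columns of $A$ be:

* these vectors $g$, each with cost $2$;
* the vector $-100Ge$, with cost $-100$;
* the vector $100G(1,2,\dots,2)$, with cost $100$.

Let $b=0$, and let $X$ consist of the binary vectors with coordinate sum one. For $2\le\alpha<100$ we have $V_\alpha=V$, and the column $-100Ge$ never solves $P(\alpha,u)$. The average of the last two columns is LP feasible with cost $0$, and the multiplier $e_1/G$ proves it optimal. So $e_1$ is the normalized dual LP solution.

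The margin is at least $2^{-C_0m}/Q$ for an absolute constant $C_0$. Take $Q:=\lfloor2^{-C_0m}/\mu\rfloor$, with $C_1$ large enough that $Q\ge64q^2$ and $Q/9\ge2^{-C_1m}/\mu$. The number of trials is at least $K\ge\exp(L/3)\ge\exp((Q/9)^E)$. ■

**Remark 1** *Here $v(SD)=100$. With the bounds $\underline\alpha=0$ and $\bar\alpha=100$, the initial value used in [3] is $0.9\underline\alpha+0.1\bar\alpha=10$, which lies in the required range. If one starts from $\underline\alpha=2$, every rule for changing $\alpha$ during the search produces the same long run. The program has at least one variable per prescribed trial, so the theorem concerns $m$ and $\mu$, and not the encoding length.*

## 4 Convergence Analysis for a Fixed Value

We now show that the behaviour in Section 3 is essentially the worst possible. Consider any run with margin at least $\mu\in(0,1]$, scaled so that $\max_{X(\alpha)}\|Ax-b\|_\infty=1$. Trial $k$ has centre $u_k$, radius $\Delta_k$, model $\underline V_k$ and trial point $y_k$. It returns a residual $g_k$ with $g_ky_k=V(y_k)$ and $g_ku\le V(u)$ on $S$. All radii are powers of two not exceeding $2$.

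Since $\alpha$ is unresolved, $V(u_k)\ge0>\min_S\underline V_k$. The number $v(D(\alpha))$ lies between these two quantities, so they differ by at least $\mu$. Convexity then gives, as in [8, Lemma 2] and [3, Lemma 5],

$$V(u_k)-\underline V_k(y_k)\ge\mu\Delta_k/2 .$$

Call a trial *poor* if $\rho<3/4$. Only poor trials reduce the radius. If trial $k$ is poor and $j<k$, then

$$(g_k-g_j)y_k\ge V(y_k)-\underline V_k(y_k)\ge\mu\Delta_k/8. \tag{5}$$

Adding $(g_j-g_k)y_j\ge0$ gives

$$(g_k-g_j)(y_k-y_j)\ge\mu\Delta_k/8 . \tag{6}$$

A trial that is not poor either doubles the radius or has $\|y_k-u_k\|_\infty<\Delta_k$. In the second case $y_k$ minimizes the model over $S$, and the value at the centre falls by at least $3\mu/4$. There are at most $3/\mu$ of these *interior* trials.

The following geometric fact takes the place of a floor for the radius.

**Lemma 5** *Let $g_1,\dots,g_n,y_1,\dots,y_n\in\mathbb R^m$ satisfy $|g_i|\le1/2$ and $(g_i-g_j)(y_i-y_j)\ge1$ for $i\ne j$. If $\sum_i|y_{i+1}-y_i|\le an$ with $a\ge1$, then $n\le(16pa)^p$, where $p:=4^{m+1}$.*

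**Proof.** See the Appendix. ■

**Lemma 6** *There is a number $R\ge1$, depending only on $m$ and $\mu$, with $R=(2^m/\mu)^{O(4^m)}$, such that for all $j<k$*
$$\|y_k-y_j\|_1\le R\max_{j\le i\le k}\Delta_i .$$

**Proof.** Let $T$ be the sum and $\bar\Delta$ the maximum of $\Delta_j,\dots,\Delta_k$. Since $\|y_{i+1}-y_i\|_\infty\le\Delta_i+\Delta_{i+1}$, the path $y_j,\dots,y_k$ has Euclidean length at most $2\sqrt m\,T$.

Suppose that $n$ of these trials are poor and have radius $\delta$. By (6), Lemma 5 applies to their vectors $g_i/(2\sqrt m)$ and $16\sqrt m\,y_i/(\mu\delta)$. The rescaled path has length at most $GT/\delta$, where $G:=32m/\mu$. So for every $a\ge1$,

$$n\delta\le GT/a+\delta(16pa)^p .$$

For $\delta=2^{-l}\bar\Delta$ take $a=8G(l+1)^2$, and sum over $l\ge0$. Using $\sum_l2^{-l}(l+1)^{2p}\le2^{2p+1}(2p)!$, we find that the radii of the poor trials sum to at most $T/4+(pG)^{O(p)}\bar\Delta$.

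The interior trials contribute at most $3\bar\Delta/\mu$. The radii in a maximal string of doublings sum to less than the radius of the next trial, or to at most $2\bar\Delta$ for a final string. Therefore $T\le T/2+(pG)^{O(p)}\bar\Delta$. Finally $\|y_k-y_j\|_1\le2mT$. ■

Partition $[-1,1]^m$ into $W:=\lceil32R/\mu\rceil^m$ cubes of side at most $\mu/(16R)$. The *colour* of trial $k$ is the cube that contains $g_k$.

**Lemma 7** *If $j<k$ and $\Delta_k=2^{-H}\Delta_j$, then $H\le2^{O(mW)}$.*

**Proof.** We may assume that $H\ge1$ and that $k$ is the first trial after $j$ with this radius. For $0\le i<H$ take the last trial before $k$ with radius $\delta_i:=2^{-i}\Delta_j$, and denote its data by $y^i$ and $g^i$. This trial is poor, and all later trials up to $k$ have smaller radii. By Lemma 6, $\|y^i-y_k\|_1\le R\delta_i$.

The errors $\epsilon_i:=V(y_k)-g^iy_k$ thus lie in $[0,2R\delta_i]$. For any $y$ they satisfy

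$$(g^{i'}-g^i)y=\epsilon_i-\epsilon_{i'}+(g^{i'}-g^i)(y-y_k). \tag{7}$$

Among any $W+1$ consecutive indices, two indices $i<i'$ have the same colour. Then (5), and (7) at $y=y^{i'}$, give

$$\epsilon_i\ge\mu\delta_{i'}/16\ge\mu2^{-W-4}\delta_i . \tag{8}$$

Suppose that $i$ satisfies (8) and $i''\ge i+2W$. Since $2^W\ge64R/\mu$, we have $\epsilon_{i''}\le2R4^{-W}\delta_i\le\mu2^{-W-5}\delta_i$. Now $(g^{i''}-g^i)y^i\le0$, so (7) at $y=y^i$ yields

$$\|g^{i''}-g^i\|_\infty\ge\mu2^{-W-5}/R\ge4^{-W}.$$

Split the indices into blocks of length $3W$, and choose an index satisfying (8) among the first $W+1$ of each complete block. The chosen residuals are $4^{-W}$-separated in $[-1,1]^m$. Hence $\lfloor H/(3W)\rfloor\le(1+2\cdot4^W)^m$. ■

**Theorem 2** *For all $m\ge2$ and $0<\mu\le1$,*
$$N(m,\mu)\le\exp\left((2^m/\mu)^{O(m4^m)}\right).$$

**Proof.** Consider finite intervals of the run in which the poor trials use at most $l$ colours, and in which their radii have no strictly decreasing subsequence of more than $h$ terms. Let $\Phi(l,h)$ be the supremum of the number of poor trials in such an interval. It is zero if $l=0$ or $h=0$.

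In such an interval, let $k$ be the last poor trial among those of largest radius. Let $j<k$ be another poor trial of the interval. No trial between $j$ and $k$ has radius above $\Delta_k$, because only poor trials reduce the radius. By (6) and Lemma 6, $\|g_k-g_j\|_\infty\ge\mu/(8R)$. So the poor trials before $k$ avoid the colour of $k$.

The poor trials after $k$ have smaller radii, so $\Delta_k$ can be placed in front of any decreasing subsequence of them. Consequently

$$\Phi(l,h)\le\Phi(l-1,h)+1+\Phi(l,h-1),$$

and hence $\Phi(l,h)<\binom{l+h}{l}\le(h+1)^l$.

We may take $l=W$ and, by Lemma 7, $h=2^{O(mW)}$. Thus the run has at most $2^{O(mW^2)}$ poor trials. The number of doublings exceeds this by at most one, and there are at most $3/\mu$ interior trials. Since $W=(2^m/\mu)^{O(m4^m)}$, the result follows. ■

**Remark 2** *Polyhedrality was not used. The theorem holds whenever $V$ is the maximum of a compact family of linear functions, and so covers nonlinear sets $X$ as well.*

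## 5 An Example for the Interleaved Search

The full algorithm SDTR may choose a new value $\alpha_{k+1}\in(\underline\alpha,\bar\alpha)$ after each accepted trial, and it then uses only the bundle points with $cx\le\alpha_{k+1}$. The rule tested in [3] is $\alpha_{k+1}:=0.9\underline\alpha+0.1\alpha_k$. With a continuous variable present, this can invalidate every cut, and Theorem 2 has no analogue.

Let $m=4$, write $u=(1-t,w_1,w_2,w_3)$, and put $f_i:=t/3-w_i$. Thus $f_1+f_2+f_3=0$ on $S$. Define $g^i\in\mathbb Q^4$ by $ug^i=(4/5-t)/100+f_i(u)$ on $S$, and consider

$$\begin{aligned}\min\ &x_0+x_4\\ \text{subject to }\ &x_0e+x_1g^1+x_2g^2+x_3g^3+x_4e/1000\ge0,\qquad x\in X.\end{aligned} \tag{9}$$

Here $X$ requires $x_0,\dots,x_3$ to be binary with sum one, and $0\le x_4\le1$. For $0<\alpha<1$,

$$V_\alpha(u)=\frac{4/5-t}{100}+\frac{\alpha}{1000}+\max_if_i(u),\qquad v(D(\alpha))=\frac{\alpha-2}{1000}.$$

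The point with $x_0=1$ and $x_4=0$ is feasible, so $v(SD)=1$. The margins of all $\alpha\in(0,1)$ are bounded away from zero.

**Theorem 3** *Run SDTR on (9) in exact arithmetic with $\underline\alpha=0$, $\bar\alpha=1$, stopping tolerance below $1$, $u_1=(\frac34,\frac1{12},\frac1{12},\frac1{12})$ and $\Delta_1=1$. Take any $\alpha_1\in(0,1)$, and any rule with $0<\alpha_{k+1}<\alpha_k$ after each accepted trial. However ties are broken, neither bound is ever updated.*

**Proof.** Every solution of $P(\alpha_k,u)$ has $x_0=0$ and $x_4=\alpha_k$. Its cost is $\alpha_k$, so its cut is invalid at all later values. Each iteration therefore begins with a single cut, that of its centre.

We claim that iteration $k$ begins with $\Delta=2^{1-k}$, $t=3/4-\Delta/2$ and $w_i=t/3$. This is true for $k=1$. At such a centre $V_{\alpha_k}>0$, and since $v(D(\alpha_k))<0$, no test resolves $\alpha_k$.

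Suppose that piece $j$ is missing from the model, and that the current radius is $\Delta'\le1$. Moving the weight $\Delta'/12$ from $w_j$ equally to the other two $w_i$ is feasible, and lowers the model by $\Delta'/24$. At the trial point, let $\tau\le\Delta'$ be the change in $t$, and let $M$ be the largest value of an $f_i$ in the model. Then $M-\tau/100\le-\Delta'/24$, and so $M<0$.

The $f_i$ sum to zero, so one of them is at least $-M/2>0$ at the trial point. Thus $V_{\alpha_k}$ increases by at least

$$-\frac M2-\frac{\tau}{100}\ \ge\ \Delta'\left(\frac1{48}-\frac3{200}\right)>0 .$$

The trial is rejected, the radius is halved, and a missing piece is added.

After two such trials the model is exact and the radius is $\Delta/4$. The next trial raises $t$ by $\Delta/4$, keeps $w_i=t/3$, and has $\rho=1$. It is accepted and the radius becomes $\Delta/2$. This proves the claim for $k+1$. ■

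Theorem 2 of [3] asserts termination unless some $\alpha_k$ equals $v(SD)$. For mixed integer programs it therefore needs a restriction on the choice of $\alpha_{k+1}$. Lemma 3 and Corollary 1 of [3] are proved using the fact that the newest cut remains valid when $\alpha$ changes, and this fails in (9).

## 6 Future Work

Our bounds place the base of the exponential growth of $\log\log N(m,\mu)/\log(1/\mu)$ between $\sqrt{3/2}$ and $4$, and we have not determined it. The restriction $\mu\le2^{-Cm}$ comes from spending $\Theta(m)$ accepted trials per round on steering. We do not know whether triply exponential runs without ties exist at a constant margin. It also remains open whether fewer than six constraints can force a number of trials superpolynomial in $1/\mu$ for a fixed value $\alpha$.

## 7 Appendix

**Proof of Lemma 1.** Put $\Pi_0:=1$, and for $l=1,\dots,r$ put $L_l:=\lceil\sqrt{Q\Pi_{l-1}}\rceil$ and $\Pi_l:=L_l\Pi_{l-1}$. Then $Q\Pi_l\ge(Q\Pi_{l-1})^{3/2}$, so $L:=L_r$ has the stated size.

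Let $\tilde a_k:=(k+1)^{-2}2^{-k/\Pi_{r-1}}$, and let $a_k$ be the largest power of two not exceeding $\tilde a_k$. Define

$$\nu_k^l:=\left(\cos\frac{2\pi k}{\Pi_l},\ \sin\frac{2\pi k}{\Pi_l}\right),\qquad\zeta_k^l:=\tilde a_k\min\{k,\Pi_{l-1}\}\,\nu_k^l .$$

Part 2 and the first two claims of part 1 are immediate.

Since $1-\tilde a_k/\tilde a_{k-1}\le2/(k+1)+1/\Pi_{r-1}$, the lengths of $\zeta^l_{k-1}$ and $\zeta^l_k$ differ by at most $4\tilde a_{k-1}$. The rotation contributes at most $2\pi\tilde a_{k-1}/L_l\le4\tilde a_{k-1}$. Thus $|\zeta^l_k-\zeta^l_{k-1}|\le16a_{k-1}$, which completes part 1.

Let $1\le j<k$. If $\Pi_r$ divides $k-j$, then $\tilde a_k\le2^{-L}\tilde a_j$, and so $a_k\le2^{-L}a_j$. Otherwise let $l$ be least such that $\Pi_l$ does not divide $k-j$. Then $k\ge\Pi_{l-1}$, and $(k-j)/\Pi_l$ is at distance at least $1/L_l$ from the integers. Using $1-\cos2\pi x\ge8x^2$ for $|x|\le1/2$, and $L_l^2\le4Q\Pi_{l-1}$, we obtain

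$$\|\zeta_k\|-\nu_j\zeta_k\ge8\tilde a_k\Pi_{l-1}/L_l^2\ge a_k/Q .$$

Also $\zeta_j^l\ne0$ and $\nu_j^l\ne\nu_k^l$, so $\nu_k\zeta_j<\|\zeta_j\|$. ■

**Proof of Lemma 5.** Let $B:=\lceil4pa\rceil$, and define

$$n_j:=B^{4^j-1},\qquad R_j:=2^{m+2-j}an_j,\qquad M_j:=n_{j+1}/n_j=B^{3\cdot4^j}.$$

For $1\le l\le m$ we have $32mR_l^2\le B^{2\cdot4^l}$. Hence, for $0\le j\le m$,

$$P_j:=\prod_{l=1}^j32mR_l^2\le M_j/B^3 . \tag{10}$$

A *$j$-block* is a set of $n_j$ consecutive indices. It is *short* if the path through its points $y_i$ has length at most $R_j$. A short $(j+1)$-block splits into $M_j$ $j$-blocks, and at least half of these are short because $R_{j+1}=M_jR_j/2$.

If $n>(16pa)^p$, then $n\ge n_{m+1}$. There are then at least $n/(2n_{m+1})$ disjoint $(m+1)$-blocks, and one of them is short. So it suffices to prove the following claim, whose conclusion is impossible in $\mathbb R^m$ for $j=m+1$.

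*Claim.* For $0\le j\le m+1$, every short $j$-block contains indices $i_0,\dots,i_j$ such that, for $1\le l\le j$,

$$|y_{i_l}-y_{i_0}|\le R_l,\qquad \operatorname{dist}\big(g_{i_l},\operatorname{aff}\{g_{i_0},\dots,g_{i_{l-1}}\}\big)\ge\frac1{8R_l}.$$

The case $j=0$ is trivial. Assume the claim for some $j\le m$, and take a short $(j+1)$-block. In each of its short $j$-blocks choose such indices and form the parallelepiped

$$Z:=g_{i_0}+\sum_{l=1}^j\left[0,\frac1{4mR_l}\right](g_{i_l}-g_{i_0}).$$

A point $z\in Z$ is a convex combination $\sum_l\lambda_lg_{i_l}$ with $\sum_l\lambda_l|y_{i_l}-y_{i_0}|\le1/4$. Mark the data of a second short $j$-block by primes. The hypotheses give

$$(g_{i_l}-g_{i'_k})(y_{i_0}-y_{i'_0})\ge1-|y_{i_l}-y_{i_0}|-|y_{i'_k}-y_{i'_0}|.$$

Averaging, $(z-z')(y_{i_0}-y_{i'_0})\ge1/2$ for all $z\in Z$ and $z'\in Z'$. Distinct parallelepipeds are therefore at distance at least $1/(2R_{j+1})$.

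Let $\mathcal E$ be the $j$-dimensional affine hull of one of them. If some $g_i$ of the $(j+1)$-block is at distance at least $1/(8R_{j+1})$ from $\mathcal E$, we append $i$ to the corresponding list and the claim follows.

Suppose that there is no such $i$. The orthogonal projections of the parallelepipeds onto $\mathcal E$ are then pairwise disjoint. For $j=0$ this is already a contradiction, so let $j\ge1$.

The vectors $g_{i_l}-g_{i_0}$ of any one list have norm at most one. Their exterior product has norm at least $U:=\prod_{l\le j}(8R_l)^{-1}$. Projection changes each vector by at most $1/(4R_{j+1})$, and so changes the exterior product by at most $j/(4R_{j+1})$. This is at most $U/2$, because $R_{j+1}\ge M_j\ge P_j\ge m/U$.

Each projected parallelepiped thus has $j$-volume at least $1/(2P_j)$. By (10) their total volume is at least $M_j/(4P_j)>1$. But they lie in a $j$-dimensional ball of radius $1/2$, whose volume is at most one. This contradiction proves the claim. ■
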